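\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A shorter proof of optimal tail comparison under convex majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a real random variable with $\E\max\{Y,0\}<\infty$, and let $\PP\{Y>s\}>0$. Among all real $X$ with $\E\varphi(X)\leq\E\varphi(Y)$ for every non-decreasing convex $\varphi:\R\rightarrow[0,\infty)$, the largest value of $\PP\{X\geq\E(Y:Y>s)\}$ is $\PP\{Y>s\}$. We derive both halves of this theorem of Fresen, the bound and its attainment, from one identity for affine functions. The argument is a streamlining of his and is not a new method. We also show that when $Y$ has support $\R$, any finite set of such $\varphi$ that implies the bound must contain his test function, up to a positive factor and an additive constant.
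\end{abstract}

\section{Introduction}

\noindent\underline{Majorization}

\smallskip

Let $\mathcal{F}$ be the set of non-decreasing convex functions $\varphi:\R\rightarrow[0,\infty)$, and write $X\preceq Y$ when $\E\varphi(X)\leq\E\varphi(Y)$ for every $\varphi\in\mathcal{F}$, infinite values being allowed. How heavy can the upper tail of $X$ be under this constraint? The main theorem of Fresen \cite{Fr} states that if $\E|Y|<\infty$ and $\PP\{Y>s\}>0$, then
\begin{equation}
\max_{X\preceq Y}\PP\left\{X\geq\E(Y:Y>s)\right\}=\PP\{Y>s\},\label{main}
\end{equation}
where $\E(Y:Y>s)$ is the conditional mean of $Y$ given $Y>s$. That the maximum is attained is part of the assertion.

\bigskip

\noindent\underline{The motivating application: Gaussian concentration}

\smallskip

Let $f:\R^n\rightarrow\R$ be Lipschitz, and let $G,G'\in\R^n$ and $Z\in\R$ be independent and standard normal. Pisier's inequality \cite{Pis} gives
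\[
f(G)-f(G')\preceq\frac{\pi}{2}Z\,|\nabla f(G)|,
\]
so (\ref{main}) converts knowledge of the gradient into a deviation bound for $f$. This is the purpose of the theorem in \cite{Fr}. It plays no part in our proofs.

\bigskip

\noindent\underline{Earlier work on majorization}

\smallskip

The closest earlier argument is Fresen's own \cite[Propositions 2 and 3]{Fr}. He obtains the bound from Markov's inequality with a multiple of $y\mapsto\max\{y-s,0\}$. He obtains attainment by moving the upper tail of $Y$ to its mean and applying Jensen's inequality. We take both the test function and the extremal variable from him.

Such test functions were used earlier by Kemperman \cite[p.~797]{SW} and Pinelis \cite{Pin98,Pin99}. The best bound they yield, its monotonicity under $\preceq$, and its relation to tail means are treated by Pinelis \cite[Theorems 1.6 and 2.3]{Pin13}; see also the variational formula of Rockafellar and Uryasev \cite{RU}.

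Another known route goes through quantiles. For integrable variables, $X\preceq Y$ is equivalent to the pointwise ordering of the Hardy--Littlewood maximal functions of their quantile functions. See Kertz and R\"osler \cite[Lemma 4.1]{KR}, the application in \cite[Section 4.1]{LV}, and the proof by Fenchel duality in \cite[Theorem 5]{GB}. Related tail comparisons are due to Meilijson and N\'adas \cite{MN} and M\'ori \cite{Mo}, whose proofs we have not examined.

\bigskip

\noindent\underline{What this note does}

\smallskip

Propositions \ref{bound} and \ref{sharp} are a complete proof of (\ref{main}), assuming only that the positive part of $Y$ is integrable. Each is one application of the identity (\ref{affine}) below, and none of the results cited above is used. The following steps of \cite{Fr} disappear.

\smallskip

\noindent$\bullet$ The bound needs no auxiliary family of thresholds, no splitting of an integral with a remainder to be estimated, and no limit when $\PP\{Y>s\}=0$.

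\noindent$\bullet$ Its quantile form needs no perturbation to a strictly increasing quantile function (Proposition \ref{quantile}.I).

\noindent$\bullet$ The optimality of the test function needs no differentiation under the integral, and $Y$ may have atoms (Proposition \ref{quantile}.II).

\smallskip

For (\ref{main}) itself the gain is modest. The known proof was already short, and our proof of attainment is Fresen's with Jensen's inequality proved in place. We have not found a proof based on a different and simpler idea, and we do not claim that the shortened computation is new to specialists. Proposition \ref{forced} describes two obstacles to going further. When $Y$ has support $\R$, no finite set of other test functions can replace the one used. Also, attainment contains Jensen's inequality for $\varphi\in\mathcal{F}$ and integrable $Y$ bounded below.

\section{Notation and basic comments}

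All random variables are real valued, and $y_+=\max\{y,0\}$. \emph{Throughout, $\E Y_+<\infty$.} For $s\in\R$ put
\[
A=\{Y>s\},\qquad p=\PP(A),\qquad t=\E(Y:A)=\frac{\E[Y1_A]}{p},
\]
the last only when $p>0$. In that case $s<t<\infty$, and by linearity
\begin{equation}
\E[\ell(Y)1_A]=p\,\ell(t)\qquad\text{for every affine }\ell:\R\rightarrow\R.\label{affine}
\end{equation}
Every convex $\varphi:\R\rightarrow\R$ has a supporting line at $t$, that is, an affine $\ell\leq\varphi$ with $\ell(t)=\varphi(t)$.

Quantiles appear only in Proposition \ref{quantile}. We write $H_Y(x)=\inf\{y:\PP\{Y\leq y\}\geq x\}$ for $0<x<1$. This function is non-decreasing, and under Lebesgue measure on $(0,1)$ it has the law of $Y$.

\section{Results}

\begin{proposition}\label{bound}
Let $X\preceq Y$ and $s\in\R$. If $p>0$ then $\PP\{X\geq t\}\leq p$. If $p=0$ then $\PP\{X>s\}=0$.
\end{proposition}

\begin{proof}
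If $p>0$, then
\begin{equation}
(t-s)\,\PP\{X\geq t\}\leq\E(X-s)_+\leq\E(Y-s)_+=(t-s)\,p,\label{chain}
\end{equation}
where the equality is (\ref{affine}) for $\ell(y)=y-s$. Cancel $t-s>0$. If $p=0$, then $\E(X-s)_+\leq\E(Y-s)_+=0$.
\end{proof}

\begin{proposition}\label{sharp}
Suppose $p>0$, and let $X$ equal $t$ on $A$ and $Y$ elsewhere. Then $\PP\{X\geq t\}=p$ and $X\preceq Y$.
\end{proposition}

\begin{proof}
Outside $A$ we have $X=Y\leq s<t$, so $\{X\geq t\}=A$. If $\ell$ is a supporting line of $\varphi\in\mathcal{F}$ at $t$, then by (\ref{affine})
\begin{equation}
\E[\varphi(X)1_A]=p\,\varphi(t)=\E[\ell(Y)1_A]\leq\E[\varphi(Y)1_A].\label{support}
\end{equation}
Add $\E[\varphi(X)1_{A^c}]=\E[\varphi(Y)1_{A^c}]$.
\end{proof}

\bigskip

This completes the proof of (\ref{main}). If $\E|Y|<\infty$, the last argument gives $\E\varphi(X)\leq\E\varphi(Y)$ for every convex $\varphi:\R\rightarrow\R$, since $\varphi\geq\ell$ keeps all the expectations above $-\infty$.

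The two proofs use little about $A$. Let $A$ be any event with
\begin{equation}
\{Y>s\}\subseteq A\subseteq\{Y\geq s\},\qquad p=\PP(A)>0,\label{upper}
\end{equation}
and let $t=\E(Y:A)$, so that $t\geq s$. Then (\ref{affine}), (\ref{chain}) and (\ref{support}) hold as written, and so do both propositions provided $t>s$. For $A=\{Y\geq s\}$, Proposition \ref{sharp} holds even if $t=s$, because $Y<s$ outside $A$. This is the variant stated in \cite[Proposition 3]{Fr}. Another choice of $A$ gives the conclusions of Propositions 4 and 1.II of \cite{Fr} on quantiles and optimal test functions.

\begin{proposition}\label{quantile}
For $x\in(0,1)$ let $m(x)=\frac{1}{1-x}\int_x^1H_Y(u)\,du$.

\noindent I. If $X\preceq Y$, then $H_X(x)\leq m(x)$ for all $x\in(0,1)$.

\noindent II. Let $t$ be any real number with $t>\E Y$ and $\PP\{Y>t\}>0$. Then $t=m(x)$ for some $x\in(0,1)$, and for any such $x$
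\[
\max_{X\preceq Y}\PP\{X\geq t\}=1-x=\min_\varphi\frac{\E\varphi(Y)}{\varphi(t)}.
\]
The minimum is over all convex $\varphi:\R\rightarrow[0,\infty)$ with $\varphi(t)>0$, and it is attained at $\varphi(y)=(y-H_Y(x))_+$.
\end{proposition}

\begin{proof}
Only the law of $Y$ matters, so take $Y=H_Y$ on $(0,1)$. Then $s=H_Y(x)$ and $A=(x,1)$ satisfy (\ref{upper}), with $p=1-x$ and $\E(Y:A)=m(x)$.

I. If $m(x)>s$, then (\ref{chain}) gives $\PP\{X\geq m(x)\}\leq1-x$. If $m(x)=s$, it gives $\E(X-s)_+=0$. In both cases $\PP\{X\leq m(x)\}\geq x$, so $H_X(x)\leq m(x)$.

II. The function $m$ is continuous, tends to $\E Y\in[-\infty,t)$ as $x\rightarrow0$, and satisfies $m(x)\geq H_Y(x)>t$ for $x$ near $1$. So $m(x)=t$ for some $x$. For any such $x$ we have $s<t$, since otherwise the equality in (\ref{chain}) would give $\E(Y-t)_+=0$. Propositions \ref{bound} and \ref{sharp}, for this $A$, now give the maximum. For the minimum, (\ref{support}) and $\varphi\geq0$ give $\E\varphi(Y)\geq p\,\varphi(t)$, and equality holds for $\varphi(y)=(y-s)_+$.
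\end{proof}

\bigskip

We return to $A=\{Y>s\}$ and ask how much freedom there was in the proof of (\ref{main}).

\begin{proposition}\label{forced}
Let $s\in\R$, $p=\PP\{Y>s\}>0$ and $t=\E(Y:Y>s)$.

\noindent I. Suppose the law of $Y$ has support $\R$. Let $\mathcal{G}\subset\mathcal{F}$ be finite, and suppose that every $X$ with $\E\varphi(X)\leq\E\varphi(Y)$ for all $\varphi\in\mathcal{G}$ satisfies $\PP\{X\geq t\}\leq p$. Then $\mathcal{G}$ contains a function $y\mapsto b+c\,(y-s)_+$ with $b\geq0$ and $c>0$.

\noindent II. With no assumption on the support, if $X\preceq Y$ and $\PP\{X\geq t\}=p$, then almost surely $X\leq s$ or $X=t$.
\end{proposition}

\begin{proof}
I. Discard the constant functions in $\mathcal{G}$, and subtract from each remaining function its infimum. The constraints on $X$ are unchanged, and now each $\varphi\in\mathcal{G}$ tends to $0$ at $-\infty$. If $\ell$ is a supporting line of $\varphi$ at $t$, then by (\ref{affine})
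\begin{equation}
\E\varphi(Y)-p\,\varphi(t)=\E[\varphi(Y)1_{A^c}]+\E[(\varphi-\ell)(Y)1_A],\label{gap}
\end{equation}
and both integrands on the right are non-negative.

Suppose (\ref{gap}) is positive for every $\varphi\in\mathcal{G}$. Full support gives $p<1$, so for small $\varepsilon>0$ we may let $X_\varepsilon$ equal $t$ with probability $p+\varepsilon$ and $-1/\varepsilon$ otherwise. As $\varepsilon\rightarrow0$, $\E\varphi(X_\varepsilon)\rightarrow p\,\varphi(t)<\E\varphi(Y)$ for each $\varphi\in\mathcal{G}$. Since $\mathcal{G}$ is finite, some $X_\varepsilon$ meets all the constraints while $\PP\{X_\varepsilon\geq t\}>p$, a contradiction.

So (\ref{gap}) vanishes for some $\varphi\in\mathcal{G}$. By continuity and full support, $\varphi=0$ on $(-\infty,s]$ and $\varphi=\ell$ on $[s,\infty)$. Hence $\varphi(y)=c\,(y-s)_+$, and $c>0$ because $\varphi$ is non-negative and not constant.

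II. The two ends of (\ref{chain}) are equal and finite. So the non-negative variable $(X-s)_+-(t-s)1_{\{X\geq t\}}$ has mean zero. It vanishes only where $X\leq s$ or $X=t$.
\end{proof}

\bigskip

In particular, if $Y>s$ almost surely, the only possible extremal variable is the constant $\E Y$. Attainment in (\ref{main}) then says exactly that $\varphi(\E Y)\leq\E\varphi(Y)$ for all $\varphi\in\mathcal{F}$. Every proof of (\ref{main}) therefore also proves this case of Jensen's inequality.

\end{document}
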